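# Uniform error bounds for causal effects in linear non-Gaussian models with sub-exponential tails and arbitrarily many hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear acyclic model with a non-Gaussian treatment disturbance, independence of two regression residuals certifies that covariate adjustment is consistent. We determine what can be certified from $n$ observations when the number of hidden variables is unrestricted. We assume a fixed number of pre-treatment covariates with a well-conditioned covariance matrix, uniformly sub-exponential observed variables, and a treatment disturbance at a fixed distance from the Gaussian family. Faithfulness is not assumed. Suppose that an unknown subset of the covariates is admissible, that the tail constant is large enough and that the required distance is small enough. Then the minimax error in the causal effect is
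$$\exp\{-(\log\log n)^{3/2+o(1)}\}.$$
A moment version of the residual test attains this rate, and its guarantee for accepted estimates holds even if no admissible set exists. The lower bound needs only one covariate, and holds when the treatment disturbance is known to be exponential or Laplace.

## 1 Introduction

To estimate the effect of a treatment $x$ on an outcome $y$ from observational data, one has to decide which covariates to adjust for. Entner, Hoyer and Spirtes (2012) showed that in linear non-Gaussian models the data can make this decision. One regresses $x$ on a set of covariates, and $y$ on $x$ and the same set. If the residuals are independent and the disturbance of $x$ is non-Gaussian, the estimate is consistent, however many variables are hidden.

Their theorem concerns exact independence, whereas a sample can only show that the dependence is small. We therefore ask how much bias can remain after the test has been passed, and whether another procedure could do better.

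For Gaussian models with hidden confounders, uniformly consistent inference is impossible (Robins et al., 2003) without conditions such as strong faithfulness (Zhang and Spirtes, 2003). Zhao (2026) finds optimal interval lengths for Gaussian models with a known superset of the adjacencies. For non-Gaussian models with hidden variables, much is known about identification (Hoyer et al., 2008; Tramontano et al., 2024), and there are estimators using cumulants whose order depends on the number of confounders (Schkoda et al., 2024; Tramontano et al., 2025). On the negative side, Genin (2021) shows that causal orientation is statistically undecidable, and Xiao et al. (2026) show that cancelling cumulants can make an identifiable mixing model hard to estimate. Classical stability results for the underlying Darmois–Skitovitch theorem keep the linear forms fixed (e.g. Gabovich, 1981). None of these results gives the rate when the number of hidden variables is unrestricted.

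We find this rate, up to a lower-order factor in its logarithm, under the assumptions of Section 2. These allow sub-exponential noise, such as exponential, Laplace, logistic and uniform disturbances. Uniformly consistent estimation is possible, but in the worst case accuracy $\delta$ requires
$$n=\exp\exp\{(\log(1/\delta))^{2/3+o(1)}\}$$
observations. Section 3 states the results. Section 4 proves the upper bound through a quantitative Darmois–Skitovitch theorem, and Section 5 constructs the matching example.

## 2 Definitions and background

In this section we specify the model class and collect the results that we use.

The variables are $x$, $y$, a set $\mathcal W$ of $p\ge1$ observed covariates, and a finite set $\mathcal U$ of hidden variables. They satisfy
$$\mathbf v:=\mathbf B\mathbf v+\mathbf e,\tag{1}$$
where the graph of $\mathbf B$ is acyclic and the disturbances are independent. The variables in $\mathcal W\cup\mathcal U$ precede $x$, which precedes $y$. The causal effect $\alpha$ is the coefficient of $x$ in the equation for $y$. A set $\mathcal Z\subseteq\mathcal W$ is *admissible* if it blocks every back-door path from $x$ to $y$ (Pearl, 2009).

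A variable $v$ is *$K$-sub-exponential* if $Ee^{|v|/K}\le2$. It is *$\gamma$-non-Gaussian* if its law has Lévy distance at least $\gamma>0$ from every Gaussian law, point masses included. The class $\mathcal M(p,K,\gamma)$ consists of the models (1) in which

- every observed variable is $K$-sub-exponential,
- the covariance matrix of $\mathcal W$ has smallest eigenvalue at least $1/K$, and
- the disturbance $e_x$ is $\gamma$-non-Gaussian.

From Entner et al. (2012, Theorem 1(c)) we use that the two population least squares residuals are independent whenever $\mathcal Z$ is admissible. We also use three classical results (see Linnik and Ostrovskii, 1977; Ledoux and Talagrand, 1991).

**Marcinkiewicz's Theorem.** A law whose moment generating function is the exponential of a polynomial is Gaussian.

**Cramér's Theorem.** If a sum of two independent variables is Gaussian, so are both summands.

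**Lévy's Inequalities.** Let $S$ be a finite sum of independent symmetric variables, taken in any order. The event that some summand exceeds $s$ in absolute value has probability at most $2P(|S|>s)$. The same holds for the partial sums.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3 A residual test with a uniform error bound

Algorithm 1 is the procedure of Entner et al. with a particular choice of independence test.

> **Algorithm 1** (Moment test for an adjustment set)
>
> Given $n$ independent observations and $\mathcal Z\subseteq\mathcal W$, let $m=\lfloor(\log n)^{1/3}\rfloor$.
>
> Form $r_x=x-\hat{\mathbf b}^T\mathbf z$ and $r_y=y-\hat ax-\hat{\mathbf c}^T\mathbf z$ from the slopes of the two least squares regressions with intercepts.
>
> Accept $\mathcal Z$, with estimate $\hat a$, if the sample covariance of $r_x^k$ and $r_y^l$ is at most $n^{-1/4}$ in absolute value for all $k+l\le m$.

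For suitable absolute constants, put
$$\delta_n^+=\exp\Big\{-c\,\frac{(\log\log n)^{3/2}}{\sqrt{\log\log\log n}}\Big\},\qquad \delta_n^-=\exp\big\{-C(\log\log n)^{3/2}\sqrt{\log\log\log n}\big\}.$$

**Theorem 1.** *There are absolute constants $K_0,\gamma_0>0$ for which the following statements hold.*

*(a) Fix $p,K,\gamma$ and let $n\ge n_0(p,K,\gamma)$. Under each model in $\mathcal M(p,K,\gamma)$, with probability at least $1-n^{-1/10}$, Algorithm 1 accepts every admissible set, and every accepted set gives $|\hat a-\alpha|\le\delta_n^+$.*

*(b) For all large $n$ there are two models in $\mathcal M(1,K_0,\gamma_0)$ whose causal effects differ by at least $\delta_n^-$, and whose samples of size $n$ are within $1/n$ in total variation. The empty set is admissible in one model and $\{w\}$ in the other. Both have at most $(\log n)^2$ hidden variables and a standard exponential $e_x$. The same holds with a standard Laplace $e_x$.*

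*(c) Fix $p$, $K\ge K_0$ and $\gamma\le\gamma_0$. Let $\delta_n^*$ be the infimum of the errors that an estimator can guarantee with probability $2/3$ over all models in $\mathcal M(p,K,\gamma)$ having an admissible set. Then $\delta_n^-/2\le\delta_n^*\le\delta_n^+$ for large $n$.*

Part (a) also gives a uniformly valid confidence interval: report $\hat a\pm\delta_n^+$ if some set is accepted, and the real line otherwise. It rests on the next theorem, in which the number of summands plays no role.

**Theorem 2.** *Let $U=\sum_ja_je_j$ and $V=\sum_jb_je_j$ be finite sums of independent variables, with $U$ and $V$ both $K$-sub-exponential. Suppose that $a_1=1$, that $e_1$ is $\gamma$-non-Gaussian, and that*
$$|\operatorname{cov}(U^k,V^l)|\le e^{-m^2}\qquad(k+l\le m).$$
*If $m\ge m_0(K,\gamma)$, then $|b_1|\le\exp\{-c(\log m)^{3/2}/\sqrt{\log\log m}\}$.*

*Proof of Theorem 1(a).* The number of monomials of degree at most $m$ in the observed variables, and their variances, are at most $m^{O(m)}=n^{o(1)}$. By Chebyshev's inequality, with probability at least $1-n^{-1/10}$ all the corresponding sample moments have error at most $n^{-2/5}$. We work on this event.

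The residual variance of $x$ given $\mathcal W$ is at least $\operatorname{var}(e_x)$, which is bounded below in terms of $\gamma$. All design covariance matrices are therefore uniformly invertible. The fitted slopes are bounded and lie within $O(n^{-2/5})$ of their population values.

Each covariance in Algorithm 1 is a polynomial in these slopes and moments, with Lipschitz constant $n^{o(1)}$ on the relevant range. At the population values it vanishes for admissible sets, so these are accepted.

Now take an accepted set and regard its fitted slopes as fixed. The population covariances of the powers of $r_x$ and $r_y$ are at most $2n^{-1/4}\le e^{-m^2}$. These two variables are uniformly sub-exponential linear forms in the disturbances, in which $e_x$ has coefficients $1$ and $\alpha-\hat a$. Theorem 2 applies. ∎

Part (b) is proved in Section 5. Part (c) follows from (a) and (b), after adding $p-1$ independent Gaussian covariates to the two models.

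## 4 Detailed proof of Theorem 2

In this section $\ell=\log m$, and $m$ is large in terms of $K$ and $\gamma$. We may assume $b_1\ne0$. Section 4.1 introduces a sum $S$ whose coefficients interpolate geometrically between those of $U$ and $V$. Section 4.2 shows that the exponential moments of $S$ cannot grow abruptly. Section 4.3 deduces that $e_1$ must have a small coefficient in $S$.

### 4.1 Interpolating between the two sums

Up to order $m$, the moments of $(U,V)$ are within $e^{-m^2}$ of those of an independent pair. The mixed cumulants therefore satisfy
$$\Big|\sum_ja_j^kb_j^l\,\kappa_{k+l}(e_j)\Big|\le m^{O(m)}e^{-m^2}\qquad(k,l\ge1,\ k+l\le m).\tag{2}$$
Replace $e_j$ by $(e_j-e_j')/K$, where $e_j'$ is an independent copy. Drop the indices with $a_jb_j=0$, and replace the coefficients by their absolute values. Then (2) still holds for even $k,l$.

The moment generating function of a symmetric variable is at least $1$ and increases with the absolute value of its real argument. Since $Ee^U,Ee^V\le4$,
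$$E\exp\Big|\sum_jc_je_j\Big|\le32\qquad\text{whenever }|c_j|\le\max(a_j,b_j).\tag{3}$$

Let $D$ be the largest odd integer below $c_0\sqrt{\ell/\log\ell}$, where the absolute constant $c_0\le1$ is fixed in Section 4.3. Put
$$t_j=(b_j/a_j)^{1/D},\qquad \xi_j=a_jt_je_j,\qquad S=\sum_j\xi_j,\qquad S'=\sum_jt_j^2\xi_j.$$
Both $S$ and $S'$ are covered by (3). Take an independent copy of all variables for each $D$-th root of unity $\omega$. For $0\le\tau\le1$ set
$$Z=\sum_\omega(\omega S_\omega+\tau\omega^3S'_\omega).$$

**Lemma 1.** *We have $|EZ^l|\le e^{-m^2/2}$ for $1\le l\le m$, and $E|Z|^l\le32(2D)^l\,l!$ for all $l$.*

*Proof.* The $l$-th derivative of $\log Ee^{uZ}$ at zero is
$$\sum_j\kappa_l(e_j)\,a_j^l\sum_\omega(\omega t_j+\tau\omega^3t_j^3)^l.$$
It vanishes for odd $l$. For even $l$, summing over $\omega$ leaves only the powers $t_j^{Dk}=(b_j/a_j)^k$ with $k$ even and $0<k\le3l/D<l$. Each resulting term is bounded by (2), and converting cumulants to moments costs a factor $m^{O(m)}$. The second claim follows from (3) and Minkowski's inequality. ∎

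### 4.2 The exponential moments cannot grow abruptly

Moments up to order $m$ say nothing about very rare events, so we damp the exponential far from the origin. Put $M=m^{1/100}$, $L=M^{50}$, $\theta=1/(10D^2)$, and
$$h(s)=2\sqrt L\,\big(\sqrt{L+s}-\sqrt L\big),\qquad B(r)=1+\log Ee^{rh(|S|)}.$$
On $[0,\infty)$ the function $h$ is increasing and subadditive. It satisfies $s(1-s/L)\le h(s)\le s$, and $h(\sigma s)\le\sqrt\sigma\,h(s)$ for $0\le\sigma\le1$. The function $B$ is finite, continuous and increasing, with $B(1)\le5$. Let $r_*$ be the largest $r\le M$ with $B(r)\le M$.

We write $\hat P$ and $\hat E$ for probability and expectation given the event $\max_j|\xi_j|\le M^2$, imposed on each copy involved. For one copy this event fails with probability at most $64e^{-M^2}$, by Lévy's inequality. Under $\hat P$ the summands remain independent and symmetric.

**Lemma 2.** *For $1\le r\le r_*$ we have $\hat Ee^{(1-\theta)r|S|}\le\ell^2e^{B(r)}$.*

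*Proof.* Let $Q(s)=\hat P(|S|>s)$. Markov's inequality gives $Q(s)\le e^{B(r)-(1-\theta/4)rs}$ for $s\le2M^3$.

Write a general $s$ as $k(M^3+M^2)+s'$ with $0\le s'<2M^3$. Stop the partial sums each time they have moved by more than $M^3$ since the previous stop. Each overshoot is at most $M^2$, so Lévy's inequality gives
$$Q(s)\le(2Q(M^3))^k\,2Q(s')\le2e^{B(r)-(1-\theta/2)rs}.$$
Integrating this bound proves the claim. ∎

**Lemma 3.** *For $1\le r\le r_*$ we have $B((1+\theta)r)\le\ell^CB(r)$.*

*Proof.* Write $B=B(r)$ and $r'=(1+2\theta)r$. Split $Z=S_\tau+Z'$, where $S_\tau=S+\tau S'$ is the term with $\omega=1$. We first choose $\tau\in[0,M^{-2}]$ so that the transform of $Z'$ is not too small on $[0,r']$. We then apply Lemma 1 to a test function that grows like $e^{r'h}$.

*Step 1: choice of $\tau$.* Let
$$F_j(v)=\hat Ee^{v\xi_j},\qquad G_\omega(v)=\prod_jF_j\big(v(1+\tau\omega^2t_j^2)\big).$$
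Let $\mathcal R$ be the rectangle $|\operatorname{Re}v|<(1-5\theta)r$, $|\operatorname{Im}v|<3r$. Lemma 2, (3) and Hölder's inequality give
$$\hat E\big|e^{vS+v\tau\omega^2S'}\big|^{1+\theta}\le e^{\ell B}\qquad(v\in\mathcal R).\tag{4}$$
Thus $|G_\omega|\le e^{\ell B}$ on $\mathcal R$, while $G_\omega(0)=1$.

Map $\mathcal R$ conformally onto the unit disc, fixing $0$. By convexity, $(1-\theta)\mathcal R$ has hyperbolic radius $O(\log(1/\theta))$, so its image lies in $|z|\le1-\ell^{-C}$. Jensen's formula, and Harnack's inequality after division by the Blaschke product, give two standard consequences in $(1-\theta)\mathcal R$:

1. $G_\omega$ has at most $\ell^CB\le M^2$ zeros.
2. $\log|G_\omega|\ge-\ell^CB$ at all points at distance at least $rM^{-9}/2$ from its zeros.

Since $D$ is odd, every $\omega\ne1$ has $|\operatorname{Re}\omega|\le1-40\theta$ and $|\operatorname{Im}\omega^2|\ge1/D$. In particular, the $\theta r$-neighbourhood of the segment $[0,r'\omega]$ lies in $(1-\theta)\mathcal R$.

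Suppose that $G_\omega$ has a zero $v$ within $rM^{-9}$ of this segment. Then $v_0=v(1+\tau\omega^2t_j^2)$ is a zero of some $F_j$. By (3), $|F_j|\le64$ on the disc of radius $\max(1,t_j^D)/t_j$. Jensen's formula therefore gives
$$2r(t_j+t_j^3)\ge|v_0|\,t_j\ge\max(1,t_j^D)/64 .$$
It follows that $1/(256M)\le t_j\le M^{1/4}$, that $|v_0|\ge1/64$, and that $v_0\in(1-\theta)\mathcal R$. By consequence 1 with $\tau=0$, there are at most $M^2$ possible pairs $(j,v_0)$.

For each pair and each $\omega$, the argument of $v_0/(1+\tau\omega^2t_j^2)$ is monotone in $\tau$, with speed at least $M^{-3}$. For the zero to be near the segment, this argument must be within $CM^{-8}$ of $\arg\omega$. The bad values of $\tau$ thus have total measure at most $CDM^{-3}<M^{-2}$. Fix a value that is not bad.

Put $G(u)=\hat Ee^{uZ'}=\prod_{\omega\ne1}G_\omega(\omega u)$. On the real axis the factors occur in conjugate pairs, so $G\ge0$ there. Within $rM^{-9}/2$ of $[0,r']$ we have $|\log|G||\le\ell^CB$. Hence $|G'/G|\le M^{11}$ within half that distance, and
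$$\operatorname{Re}G(\rho e^{i\varphi})\ge e^{-\ell^CB}\qquad(0\le\rho\le r',\ |\varphi|\le M^{-13}).\tag{5}$$

*Step 2: the test function.* With $I_0$ the modified Bessel function, define
$$f(z)=I_0\big(2r'\sqrt{L(L+z)}\big)=\sum_{k\ge0}\frac{(r'^2L)^k(L+z)^k}{k!^2}.$$
Its $l$-th Taylor coefficient at zero is at most $f(0)(r'^2L)^l/l!^2$. Since $Dr'^2L=o(m)$, the two bounds of Lemma 1 give
$$|Ef(Z)|\le2f(0).\tag{6}$$

The function $\chi(z)=(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ is subadditive. Also $|I_0(\zeta)|\le I_0(\operatorname{Re}\zeta)$, and $I_0'\le I_0$ on the positive axis. For real $s$, with $s_+=\max(s,0)$, these facts imply
$$|f(s+z)|\le f(s_++\chi(z))\le f(s_+)\,e^{r'h(\chi(z))}.$$
For $\omega\ne1$ we have $\sqrt{\chi(\pm\omega)}\le\cos(\pi/(2D))\le1-10\theta$. Therefore $|f(s+Z')|\le f(s_+)W$, where
$$W=\exp\sum_{\omega\ne1}\big((1-8\theta)r\,h(|S_\omega|)+r'\tau|S'_\omega|\big),\qquad EW^{1+\theta}\le e^{D(B+4)}.\tag{7}$$
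The last bound is Hölder's inequality again.

*Step 3: a lower bound for $\operatorname{Re}Ef(s+Z')$.* Let $\Omega$ be the event that $|S_\omega|$, $|S'_\omega|$ and all $|\xi_{j,\omega}|$ are at most $M^2$ for every $\omega\ne1$. Its complement has probability at most $e^{-M^2/2}$ under both $P$ and $\hat P$. By Hölder's inequality, (4) and (7), the complement contributes at most $e^{-M^{3/2}}$ to $EW$, and to $G$ at the points in (5). This is negligible compared with $e^{-\ell^CB}$.

Thus $\tilde G(u)=E[e^{uZ'};\Omega]$ also satisfies (5), with a larger $C$. Moreover $|\tilde G|\le e^{M^4}$ on the whole disc $|u|\le r'$.

For $s\ge0$ put $\rho=r'\sqrt{L/(L+s)}$ and $\lambda=2r'\sqrt{L(L+s)}\ge L$. Since $f(z)$ is the constant Laurent coefficient of $u\mapsto\exp\{u(L+z)+r'^2L/u\}$,
$$E[f(s+Z');\Omega]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\lambda\cos\varphi}\,\tilde G(\rho e^{i\varphi})\,d\varphi .$$
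The positive weight $e^{\lambda\cos\varphi}/2\pi$ has total mass $f(s)$. A fraction at most $e^{-M^{20}}$ of it lies outside $|\varphi|\le M^{-13}$. Consequently
$$\operatorname{Re}Ef(s+Z')\ge e^{-\ell^CB}f(s)\qquad(s\ge0).$$

For $s<0$, (7) gives $|Ef(s+Z')|\le e^{D(B+4)}f(0)$. We substitute $S_\tau$, which is independent of $Z'$, and use (6):
$$E[f(S_\tau);\,S_\tau\ge0]\le e^{\ell^CB}f(0).$$
From $I_0(\lambda)\asymp e^\lambda/\sqrt\lambda$ we get $f(s)\ge cf(0)e^{(r'-1/L)h(s)}$. By symmetry of $S_\tau$, it follows that $Ee^{(1+3\theta/2)rh(|S_\tau|)}\le e^{\ell^CB}$. Finally $h(|S|)\le h(|S_\tau|)+\tau|S'|$, and Hölder's inequality with (3) completes the proof. ∎

### 4.3 A large disc without zeros

Put $R=r_*/4$ and $\Psi(u)=\log\hat Ee^{uS}$. Lemma 3 implies $r_*\ge2$, since $B(2)\le5\ell^{CD^2}<M$ for small $c_0$. For $0\le\rho\le r_*/2$ we have
$$B(\rho)-C\le\Psi(\rho)\le2M.\tag{8}$$
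The upper bound follows from Lemma 2. For the lower bound, the Cauchy–Schwarz inequality shows that the discarded event contributes at most $1$ to $Ee^{\rho h(|S|)}$.

**Lemma 4.** *The function $\hat Ee^{uS}$ has no zeros in $|u|\le R$.*

*Proof.* Take $\tau=0$, so that $\hat Ee^{uZ}=\prod_\omega\hat Ee^{u\omega S}$. Lemma 1 and the Cauchy–Schwarz inequality give $|\hat EZ^l|\le e^{-M^2/20}$ for $1\le l\le M^{3/2}$. By (8), the product is at most $e^{2DM}$ in modulus on $|u|\le2R$. Its Taylor terms of order above $M^{3/2}$ therefore sum to $o(1)$ on $|u|\le R$. Hence the product is $1+o(1)$ there. ∎

The next lemma is in the spirit of the stable Marcinkiewicz theorems of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021).

**Lemma 5.** *Suppose that a bounded, symmetric, non-constant variable has a moment generating function $e^\psi$ without zeros in $|u|\le2^7r$. Then*
$$\log\frac{\psi(2r)}{\psi(r)}\le C+\frac1{14}\log\frac{\psi(2^7r)}{\psi(r)}.$$

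*Proof.* Let $g=1-\psi/(2\psi(r))$, $\rho=64r$ and $A=2\psi(2^7r)/\psi(r)$. Since $\operatorname{Re}\psi(u)\le\psi(\operatorname{Re}u)$, the function $g$ has positive real part where $|\operatorname{Re}u|\le r$. Carathéodory's inequality gives $|g'(is)|\le2|g(is)|/r$, so $|g(is)|\le e^{2|s|/r}$ for $|s|\le\rho$. The Borel–Carathéodory inequality gives $|g|\le A$ on $|u|=\rho$.

By the maximum principle on the right half-disc of radius $\rho$,
$$\log|g(u)|\le\frac4{\pi r}\operatorname{Re}\Big(u\log\frac\rho u\Big)+\frac{4\log A}\pi\operatorname{Re}\arctan\frac u\rho .$$
Indeed, both terms are nonnegative, the first equals $2|s|/r$ at $u=is$, and the second equals $\log A$ on the arc. At $u=2r$ the right side is at most $C+(\log A)/(8\pi)$. Since $\psi(2r)/\psi(r)\le2+2|g(2r)|$, the claim follows. ∎

*Proof of Theorem 2.* By Lemma 3, multiplying $r$ by at most $2^{12}$ within $[1,r_*]$ multiplies $B(r)$ by at most $\ell^{CD^2}$. Fix $c_0$ so small that this factor is at most $M^{1/4}$. In particular $r_*\ge2^{12}$.

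We first show that $R\ge m^c$. This is clear if $r_*=M$. Otherwise $B(r_*)=M$, and (8) gives $\Psi(R/64)\ge M^{3/4}-C$. Put $r_i=2^{i-I}R$, with $I$ chosen so that $1/2<r_0\le1$. Summing Lemma 5 over $0\le i\le I-7$ yields
$$\log\Psi(R/64)\le CI+\tfrac12\log\Psi(R)+\tfrac12\log\Psi(r_0).$$
Here $\Psi(R)\le2M$ and $\Psi(r_0)\le\log64$. Hence $I\ge c\ell$, which proves the claim.

It remains to show that $t_1<R^{-1/2}$, since then $|b_1|=t_1^D\le m^{-cD}$. Suppose that this fails along a sequence with $m\to\infty$. The original variables $e_1$, once centred, have bounded variance. Along a subsequence they converge in law to a non-Gaussian variable $e$. Under $\hat P$, their symmetrized versions converge to $(e-e')/K$.

Let $e^\psi$ be the moment generating function of the symmetrized $e_1$ under $\hat P$. By Lemma 4 and (8), it has no zeros in $|u|\le\sqrt R$, and $\psi(\sqrt R)\le2M$. Also $\psi(1)\le\log64$, and $\psi(1/2)$ is bounded away from zero.

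Now use the radii $r_i=2^{i-I}\sqrt R$, again with $1/2<r_0\le1$ and hence $I\ge c\ell$. Put
$$d_i=\max_{j\le i}\log\frac{\psi(r_{j+1})}{\psi(r_j)}\le\ell\qquad(i<I).$$
Lemma 5 gives $d_i\le C+d_{i+6}/2$ for $i\le I-7$. Iterating, we get $\limsup d_i\le2C$ for each fixed $i$. Thus $\limsup\psi(r)\le Cr^C$ for each $r\ge1$.

The moment generating functions therefore converge locally uniformly to an entire function of finite order. It has no zeros by Hurwitz's theorem, so it is the exponential of a polynomial. By Marcinkiewicz's theorem $e-e'$ is Gaussian, and by Cramér's theorem so is $e$. This is a contradiction. ∎

## 5 An example of two models which no procedure can tell apart

In this section we prove Theorem 1(b). We construct independent hidden variables $u_i$, called *sources*, and slopes $\beta_i$ such that
$$x=e_x+\sum_iu_i\qquad\text{and}\qquad T=\delta e_x+\sum_i\beta_iu_i$$
are almost independent once Gaussian noise is added to $T$.

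We view the variables as sums of Poisson jumps. By polynomial interpolation, a jump at one slope can be cancelled by jumps of the same size, with signed rates, at other slopes. A source can carry negative rates only if it also has positive jumps, and these must be cancelled in turn. We arrange that the jumps shrink as the slope grows, until Gaussian noise hides them.

Section 5.1 gives the positivity criteria. Sections 5.2 to 5.4 construct the sources, and Section 5.5 builds the causal models. Throughout, $m$ is a large integer and $\ell=\log m$. Other symbols from Section 4 are defined afresh.

### 5.1 Signed jump measures

For a finite signed measure $\nu$, let $\|\nu\|$ be its total variation norm and $\nu_-$ its negative part. Write
$$\exp\nu=\sum_{k\ge0}\nu^{*k}/k!,$$
and let $\operatorname{CP}(\nu)$ be $\exp\nu$ normalized to total mass $1$. Then $\|\operatorname{CP}(\nu)\|\le e^{2\|\nu_-\|}$.

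That $\operatorname{CP}(\nu)$ can be positive for signed $\nu$ goes back to Lévy, Cramér and Linnik (see Linnik and Ostrovskii, 1977; Lindner et al., 2018). The use of squares and cubes in part (i) below is Lévy's.

**Lemma 6.**

*(i) Let $\nu$ have density $Ae^{-bs}$ on $h\le|s-s_0|\le10h$, density $-\vartheta Ae^{-bs}$ on $|s-s_0|<h$, and no other mass, where $A>0$. If $0\le\vartheta\le c$, then $N(0,100h^2)*\exp\nu\ge0$.*

*(ii) Let $\pi\ge0$, $\|\pi\|\le1$ and $|\mu|\le\sum_{k\ge1}(\pi/(8m))^{*k}$. Then the negative part of $\exp(\pi+\mu)$ has mass at most $C2^{-m}$.*

*(iii) Let $\mu$ be supported on $[0,s]$, with $\|\mu\|\le1/10$, and let $\sigma\ge ms$. Then the negative part of $N(0,\sigma^2)*\exp\mu$ has mass at most $C2^{-m}$.*

*Proof.* (i) Tilting, translating and scaling reduce the signs of $\nu^{*k}$ to those for $1_O-\vartheta1_{(-1,1)}$, where $O=\{1\le|s|\le10\}$. The second and third convolution powers of $1_O$ are continuous and positive on $(-20,20)$ and $(-30,30)$. The terms containing $\vartheta$ are supported in $[-11,11]$ and $[-21,21]$. So $\nu^{*2},\nu^{*3}\ge0$ for small $\vartheta$, and hence $\nu^{*k}\ge0$ for all $k\ge2$.

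At any point, the density of $N(0,100h^2)*\nu$ is a positive multiple of
$$\int\cosh(b's)\,e^{-s^2/200}\,(1_O-\vartheta1_{(-1,1)})\,ds$$
for some $b'$. This too is positive for small $\vartheta$.

(ii) We have $\exp\mu\ge2\delta_0-\exp|\mu|$, and the $k$-th Taylor coefficient of $e^{z/(1-z)}$ is at most $2^k$. Thus $\exp(\pi+\mu)\ge F(\pi)$, where
$$F(z)=e^z\Big(1-\sum_{k\ge1}(z/(4m))^k\Big).$$
The coefficients of $F$ up to order $m$ are positive. By Cauchy's estimate on $|z|=2$, the absolute values of the others sum to at most $C2^{-m}$.

(iii) On $(-\infty,\sigma^2/s]$, the density of $N(0,\sigma^2)*|\mu|^{*k}$ is at most $(e\|\mu\|)^k$ times that of $N(0,\sigma^2)$. The sum defining the measure is therefore positive there. Tilting by $1/s$ bounds the absolute mass beyond that point by $2e^{-\sigma^2/(2s^2)}$. ∎

### 5.2 The sources and their positive jumps

Fix $q=1+10^{-7}$ and put
$$\Phi=4\cdot40^{q/(q-1)}\ell,\qquad G=100\sqrt{\log\ell},\qquad D=\lceil100G\sqrt\Phi\rceil,\qquad I=\lceil5D\ell\rceil .$$
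Thus $D\asymp\sqrt{\ell\log\ell}$. A source at *position* $\Lambda$ has slope $e^\Lambda$. All slopes will be rescaled by a common factor at the end.

For each integer $0\le i\le I+2D$ there is a *main* source at position $i$, and there are *auxiliary* sources at the positions $i+4\log j$, $1\le j\le m$. This gives at most $m^{3/2}$ sources. Each has a Gaussian part, of variance $\ell^{-2}$ for a main source and $m^{-2}$ for an auxiliary one. A source is *active* if $\Lambda\le I$, and *terminal* otherwise.

Define
$$d(\Lambda)=\max\{D,\ 4\Phi-(\Lambda-\ell^{3/2})_+\},\qquad R'=R/d,\qquad R(0)=\ell(80\ell)^{-q},$$
and let $\phi(\Lambda,s)=R(\Lambda)s^q$. At position $\Lambda$, a jump size $s$ lies in a *gap* if
$$|\phi-kd|<G\sqrt{kd}\qquad\text{for some integer }k\ge1.$$
These are the sizes for which $\partial_\Lambda\phi=\phi/d$ is close to a positive integer.

Each active source receives the positive jump measure
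$$\pi(ds)=\lambda\,e^{-\phi(\Lambda,s)}\,\frac{ds}s\qquad\text{on }\{s\ge e^{-m},\ \phi\le\Phi\}.$$
For a main source, $\lambda=m^{-4}$ and the gaps are removed from the support. For an auxiliary source, $\lambda=m^{-6}$ and nothing is removed. Terminal sources have $\pi=0$. All these jumps have size at most $C\ell$, and $\|\pi\|\le2m^{-3}$.

The standard exponential variable $e_x$ has jump measure $e^{-s}ds/s$. We place it at position $-2\Phi$, and let its measure $\pi$ be the restriction to $s\ge e^{-m}$.

### 5.3 Cancelling the jumps

Consider an active source at $\Lambda$ and a size $s$ in the support of its measure $\pi$. Let
$$\kappa=\phi/d,\qquad k=\lfloor\kappa\rfloor,\qquad \Delta=\big\lceil(G/300)\sqrt{d/(k+1)}\,\big\rceil\le D/30 .$$
We assign to this jump the following *hosts*:

- the main sources at $\lfloor\Lambda\rfloor-\Delta-j$, for $0\le j<k$;
- the main sources at $\lceil\Lambda\rceil+\Delta+j$, for $0\le j<D$;
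- the auxiliary sources at $\lceil\Lambda\rceil+\Delta+D+4\log j$, for $1\le j\le m$.

The first group exists because $k\le D$, and $k\ge1$ forces $\Lambda\ge\ell^{3/2}$. The hosts for the jumps of $e_x$ are the auxiliary sources at $4\log j$, $1\le j\le m$.

Take $0$ and the slopes of the hosts as interpolation nodes. Let $L_a$ be the Lagrange basis polynomial of host $a$, evaluated at $e^\Lambda$. We add the signed measure $-L_a\,\pi(ds)$ to the jump measure of host $a$. For each source, let $\mu$ be the sum of everything it receives, and $\bar\mu$ the sum of the absolute values.

**Lemma 7.** *For a jump of an active source and a host $a$ at $\Lambda+t$, the quantity*
$$|L_a|\,e^{\phi(\Lambda+t,s)-\phi(\Lambda,s)}$$
*is at most $Ce^{-D^2/4}$ if the host is auxiliary. If the host is main, it is at most $C\ell^{8}$, and at most $C\ell^{-8}$ when $s$ is not in a gap at $\Lambda$.*

*Proof.* In the product defining $L_a$, write each difference of positive numbers as $\max\cdot(1-\min/\max)$. Except between two auxiliary nodes, the factors $1-\min/\max$ in the denominator have a product bounded below. For auxiliary nodes, the product formula for $\sin(\pi z)\sinh(\pi z)$ gives
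$$\prod_{j'\le m,\ j'\ne j}|1-j^4/j'^4|^{-1}\le\frac{4\pi j}{\sinh\pi j}.$$
For the three groups of hosts we obtain, respectively,
$$|L_a|\le Ce^{k|t|-j^2/2},\qquad |L_a|\le Ce^{-(k+1)t-j^2/2},\qquad |L_a|\le Ce^{-(k+1)t-D^2/2-j}.$$

Write $\phi(\Lambda+t,s)-\phi(\Lambda,s)=\kappa t+\mathcal E$. The terms linear in $t$ combine to $-(\kappa-k)|t|$ in the first group and to $-(k+1-\kappa)t$ in the others. These are never positive. Outside the gaps they are at most $-G^2/600\le-16\log\ell$, because $|t|\ge\Delta$.

It remains to bound $\mathcal E$. Since $-1\le d'\le0$ and $d\ge D$, we have $\partial_\Lambda^2\phi\le2\phi/d^2$. Hence
$$\mathcal E\le2\phi t^2/d^2\quad(t\le d/10),\qquad \mathcal E\le\Phi(t/D)^2e^{|t|/D}\quad(\text{all }t).$$
For a main host with $j\le\Delta$ we have $|t|\le3\Delta$, and the first bound gives $\mathcal E\le G^2/1250=8\log\ell$. For a main host with $j>\Delta$ we have $|t|\le2j\le2D$, and the second gives $\mathcal E\le j^2/2$. For an auxiliary host we have $t\le2D+4\log j$, so $\mathcal E\le e^4\Phi j^{8/D}\le D^2/4+j$. ∎

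There are $o(\ell^2)$ main sources. Summing Lemma 7, we find that the contribution of all active sources to $\bar\mu$ is at most
$$\tfrac12\ell^{-2}\lambda\,e^{-\phi}\,ds/s,\tag{9}$$
where $\lambda$ and $\phi$ are those of the host. The variable $e_x$ contributes at most
$$Ce^{-2\Phi}e^{-s}\,ds/s,\tag{10}$$
and only to auxiliary sources at positions $\Lambda\le4\ell$. In particular, $\bar\mu\le\ell^{-2}\lambda e^{-\phi}ds/s$ wherever $\phi\le\Phi$. For a small absolute constant $\eta>0$, every source also satisfies
$$\int e^{\eta s}\,d(\pi+\bar\mu)\le m^{-2}.\tag{11}$$

### 5.4 The sources have almost positive laws

For a source with Gaussian variance $\sigma^2$, let $\rho=N(0,\sigma^2)*\operatorname{CP}(\pi+\mu)$.

**Lemma 8.** *Every source has $\|\rho_-\|\le C2^{-m}$.*

*Proof.* A terminal source receives jumps only from positions at least $I-2D-4\ell$. There $R\ge m^4$, so these jumps are at most $m^{-3}$. Lemma 6(iii) applies.

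For an active source, write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction to $\phi\le\Phi/4$. We pair each part with one half of $\pi$.

*The part $\mu'$.* We claim that $N(0,\sigma^2)*\operatorname{CP}(\pi/2+\mu')\ge0$. For an auxiliary source, $\pi/2+\mu'$ is already positive.

For a main source, it can be negative only in gaps with $kd\le\Phi/2$. For such a gap, define $s_k$ by $\phi=kd$, and put $h_k=Gs_k/\sqrt{kd}$. The gap lies in $|s-s_k|<h_k$. On the interval $|s-s_k|\le10h_k$ we have $|\phi-kd|\le11G\sqrt{kd}<d/2$. These intervals are therefore disjoint and lie in $\{\phi\le\Phi\}$.

On each interval, $\phi$ exceeds its tangent at $s_k$ by at most $60(q-1)G^2\le\frac12\log\ell$. Hence $\pi/2+\mu'$ is a positive measure plus a sum of measures of the form in Lemma 6(i), with $\vartheta=16\ell^{-3/2}$.

Such gaps occur only when $\Lambda\ge\ell^{3/2}$, where $R\ge e^{c\sqrt\ell}$. The total variance needed is thus $\sum_k100h_k^2\le\Phi(\Phi/R)^{2/q}\le\ell^{-2}$. This proves the claim.

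*The part $\mu''$.* Define $s_*$ by $\phi=\ell$. Each gap fills at most a tenth of its interval. So $\pi/(16m)$ has density at least $m^{-9}/s_*$ on $[0,s_*]$, except on a set of length at most $s_*/8$. It follows that
$$(\pi/(16m))^{*2}\ge m^{-19}\,\mathrm{Unif}[s_*/2,s_*].$$
The $k$-th convolution power of this uniform law has density at least $c^k/s_*$ on $[0.6ks_*,0.9ks_*]$. These intervals cover $[2s_*,\infty)$. Therefore $\sum_{k\ge1}(\pi/(16m))^{*k}$ has density at least $m^{-40s/s_*}/s_*$ at each $s\ge2s_*$.

This dominates $|\mu''|$. For the contribution (9), the choice of $\Phi$ ensures that $\phi=\ell(s/s_*)^q\ge40\ell s/s_*$ when $\phi\ge\Phi/4$. For the contribution (10), we have $s_*\ge40\ell$ when $\Lambda\le4\ell$. Lemma 6(ii) now applies to $\pi/2+\mu''$. Convolution with the probability measure from the first part does not increase the negative mass. ∎

We give the source the law $\rho_+/\|\rho_+\|$. The joint law of all sources then differs from the product of the signed measures $\rho$ by at most $Cm^{3/2}2^{-m}$ in norm.

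Since $\rho_+\le e^{\|\pi+\bar\mu\|}N(0,\sigma^2)*\exp(\pi+\bar\mu)$, and the Gaussian variances sum to at most $1$, (11) gives
$$E\exp\Big|\sum_ic_iu_i\Big|\le C\qquad\text{whenever all }|c_i|\le\eta.\tag{12}$$

### 5.5 The two causal models

*Proof of Theorem 1(b).* Rescale all slopes so that the largest is $1/m$. This leaves the Lagrange weights unchanged. The slope of $e_x$ becomes a number $\delta\ge e^{-6D\ell}$.

For each source, add a purely Gaussian source with the same Gaussian variance and the opposite slope. The Gaussian parts of $x$ and $T$ are then independent, and that of $T$ has variance $v=o(1)$.

Let $g\sim N(0,2/3)$ be one more hidden variable, and let $e_w\sim N(0,1/3-v)$. In both models,
$$x:=\sum_iu_i+e_x,\qquad w:=\sum_i(\beta_i-\delta)u_i+g+e_w .$$
They differ only in the equation for the outcome:
$$\begin{aligned}\text{Model 1:}\quad&y:=\tfrac32g+e_y,&&e_y\sim N(0,1/2),\\ \text{Model 2:}\quad&y:=\delta x+w+e_y,&&e_y\sim N(0,1).\end{aligned}$$

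In Model 1, $w$ is a collider on every back-door path, the empty set is admissible, and $\alpha=0$. In Model 2, $\{w\}$ is admissible and $\alpha=\delta$. The choice between them is the adjust-or-not question of the two examples in Entner et al. (2012, Figure 1). By (12), both models lie in $\mathcal M(1,K_0,\gamma_0)$ for absolute $K_0$ and $\gamma_0$.

Consider the vector $(x,\ w+\delta x,\ y)$. In both models its Gaussian part has the same law $\Gamma$. Under $\Gamma$ the first coordinate is independent of the other two, which have covariance $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. A jump of size $s$ at slope $\beta$ moves the vector by $s(1,\beta,0)$ in Model 1, and by $s(1,\beta,\beta)$ in Model 2.

The jumps of $e_x$ below $e^{-m}$ have expected sum at most $e^{-m}$. Setting their slope to zero thus changes either law by at most $Ce^{-m}$. They then form a common convolution factor, which we omit.

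Up to the error of Section 5.4, the remaining law is $\Gamma*\operatorname{CP}(\Pi)$, where $\Pi$ collects the measures $\pi+\mu$ along their directions. Let $\Pi_0$ be the sum of the measures $L_0\,\pi(ds)$, placed at $(s,0,0)$, where $L_0$ is the Lagrange weight of the node $0$. This measure is the same in both models. Both $\Pi$ and $\Pi_0$ have negative mass at most $1$, by (11) and the identity $L_0=1-\sum_aL_a$.

The difference $\Pi-\Pi_0$ is a sum of interpolation errors, integrated against the measures $\pi$. Translating $\Gamma$ by a jump of size $s$ gives a function of the slope $\beta$ whose $N$-th derivative has norm at most $(\sqrt2s)^N\sqrt{N!}$. Each interpolation uses $N\ge m+1$ nodes in $[0,1/m]$. Its error after convolution with $\Gamma$ is therefore at most $(\sqrt2s/m)^N/\sqrt{N!}$.

For the active sources $s\le C\ell$. For $e_x$ we have $N=m+1$ and $\int s^N\pi(ds)\le m!$. Hence $\|\Gamma*(\Pi-\Pi_0)\|\le2^{-m}$. Since $\Pi$ and $\Pi_0$ have the same total mass,
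$$\operatorname{CP}(\Pi)-\operatorname{CP}(\Pi_0)=(\Pi-\Pi_0)*\int_0^1\operatorname{CP}\big(t\Pi+(1-t)\Pi_0\big)\,dt,$$
and the integral has norm at most $e^2$.

The observed laws of the two models are thus within $Cm^{3/2}2^{-m}$ of each other. Take $m=\lceil4\log n\rceil$. For large $n$, the samples are within $1/n$, there are at most $(\log n)^2$ hidden variables, and $\delta\ge\delta_n^-$.

For the Laplace case, replace every disturbance by the difference of two independent copies. This at most doubles the distance and $K_0$, and the bound $1/n$ still holds. ∎

## 6 Conclusions

Under sub-exponential tails and a quantitative non-Gaussianity assumption on $e_x$, passing a residual test bounds the bias uniformly, with no faithfulness assumption and no limit on the number of hidden variables. The bound decays faster than every power of $1/\log n$ and more slowly than every power of $1/n$. For the classes in Theorem 1(c), no procedure improves its exponent $3/2$.

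The results have limits. The logarithms of the two bounds differ by a factor of order $\log\log\log n$, and the constants are far too large for numerical use. The upper bound is not proved for heavier tails. The lower bound uses a growing number of hidden variables and an infinitely divisible $e_x$, so it does not exclude faster rates in narrower classes.
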